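# Declipping Deep ReLU Generators: Learning Every Layer from the Outputs Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning a deep ReLU generator from samples of its output. Known efficient algorithms need the generator to be shallow, sparse, or observed at its inner layers. We prove that dense generators of every constant depth, with Gaussian weights, proportional widths and centered layer inputs, can be learned in polynomial time. All weights and biases are recovered, up to the symmetries of the network, to any inverse-polynomial accuracy. With zero biases, it suffices that each layer is slightly more than twice as wide as the one before it. The algorithm removes one layer at a time. It first restores the low-rank matrix of pre-activations from its clipped entries, and then identifies the units of the preceding layer through their atoms at zero. The second step rests on a general result: for an isotropic Lipschitz image of a Gaussian, the directions whose marginals have a heavy atom can be approximately listed in polynomial time.

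## 1 Introduction

A *ReLU generator* produces a sample by passing a Gaussian vector through a feed-forward ReLU network. This paper asks whether the network can be reconstructed efficiently from such samples when none of its internal values is observed.

### 1.1 Deep ReLU generators

Networks with random weights and expanding layers are a standard theoretical model of generative priors (Hand and Voroninski 2018). When the weights are known, the latent vector can be recovered from an output efficiently (Lei et al. 2019).

Much less is known about finding the weights. Wu, Dimakis, and Sanghavi (2019) learn a generator with one ReLU layer. Jalal et al. (2023) extend a one-layer guarantee to deep models, provided that the internal activations are revealed. Some assumption on the weights appears necessary, since one hidden layer is already hard for statistical-query algorithms in the worst case (Chen, Li, and Li 2022). These results leave open whether a *typical* dense deep generator can be learned from its outputs in polynomial time.

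### 1.2 Our problem: learning a deep generator from its outputs

**Random deep generators.** Let $n=n_0,n_1,\dots,n_L$ be the widths, and let $x_0=g\sim N(0,I_n)$. For $\ell=1,\dots,L$, put

$$
u_\ell=\frac{x_{\ell-1}-\mathbb E x_{\ell-1}}{\nu_\ell},\qquad z_\ell=W_\ell u_\ell+b_\ell,\qquad x_\ell=(z_\ell)_+ . \tag{1}
$$

The expectation is over $g$, and the scalar $\nu_\ell$ makes $\mathbb E\|u_\ell\|^2=1$. As in batch normalization, the centering makes $b_\ell$ the mean of $z_\ell$. Equation (1) describes an ordinary ReLU network $z_\ell=A_\ell x_{\ell-1}+\tilde b_\ell$, where

$$
A_\ell=W_\ell/\nu_\ell,\qquad \tilde b_\ell=b_\ell-A_\ell\,\mathbb Ex_{\ell-1}.
$$

The learner receives the widths and independent copies of $x_L$. It must recover every pair $(A_\ell,\tilde b_\ell)$.

**Limitations of one-layer methods.** Two obstacles prevent us from simply iterating a one-layer algorithm.

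1. The input of an inner layer is not Gaussian. It lies on a lower-dimensional piecewise-linear set. A Gaussian approximation leaves a bias that more samples cannot reduce.
2. Undoing a layer reveals its input only up to an affine map. To continue, we must find the individual hidden units. They are neither sparse nor independent, so the usual guarantees for dictionary learning and independent component analysis do not apply.

### 1.3 Our contribution and approach

**1) We prove that random generators of every constant depth are learnable in polynomial time (Section 2).** The guarantee covers the parameters of all layers, and hence the output distribution.

**2) We give a declipping procedure whose bias is smaller than any prescribed inverse polynomial (Section 3).** We transform each clipped output so that it differs from its pre-activation only by Hermite terms of high degree. These terms are nearly uncorrelated with every function fixed before that unit's weights are drawn. We thus obtain the low-rank covariance of the unclipped values, and then the values themselves.

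**3) We show how to find directions with atoms without sparsity or independence (Section 4).** Such a direction lies near a convex set built from finitely many cumulants. The Poincaré inequality bounds the Gaussian width of this set by $O(\sqrt{\log n})$, so random search covers it in polynomial time. We also prove that a simple spectral test accepts only true hidden units.

### 1.4 Additional notation

Unless subscripted, $\mathbb E$ and $\mathbb P$ keep the weights fixed. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm tr}$ for the Frobenius and trace norms, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. A *whitening* of $x$ is a vector $Q\,\mathrm{Cov}(x)^{-1/2}(x-\mathbb Ex)$ with $Q$ orthogonal.

Let $Z\sim N(0,1)$ have distribution function $\Phi$. Put $\Psi_j(b)=\mathbb E(b+Z)_+^j$ and $H=\Psi_1/\sqrt{\Psi_2}$. By Cauchy–Schwarz, $H'=(\Phi\Psi_2-\Psi_1^2)/\Psi_2^{3/2}>0$.

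When discussing one layer, we drop $\ell$ and write $m=n_{\ell-1}$ and $d=n_\ell$. Subscripts then refer to units, and $O_k=\{z_k\le0\}$ is the event that unit $k$ is off.

Positive constants $c,C$ may change from line to line. They depend only on the constants in Assumption 1, and any further dependence is shown by a subscript. An event is *overwhelming* if it fails with probability at most $\exp(-n^c)$. Throughout, $n$ is sufficiently large.

## 2 Feasibility of learning deep generators

### 2.1 Definitions and intuition of the assumptions

**Assumption 1.** The depth $L$ and the numbers $B,\Gamma,\gamma>0$ are constants. The entries of $W_1,\dots,W_L$ are independent $N(0,1)$ variables. The unknown vectors $b_\ell\in[-B,B]^{n_\ell}$ are fixed before the weights are drawn. For every $\ell\geq1$,

$$
n_\ell\le\Gamma n,\qquad \sum_{k=1}^{n_\ell}\Phi(b_{\ell,k})\ge(1+\gamma)\,n_{\ell-1}. \tag{2}
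$$

The sum in (2) is, to first order, the number of units that are on. The condition says that a layer gives slightly more unclipped equations than it has inputs. With zero biases, it reads $n_\ell\ge2(1+\gamma)n_{\ell-1}$.

Rotating the latent vector does not change the output distribution. Neither does permuting or positively rescaling hidden units, with the matching change in the next layer. Recovery is therefore defined up to these operations.

**Def. 1 (Symmetry).** A symmetry is a sequence $P_0,\dots,P_L$ in which $P_0$ is orthogonal, $P_L=I$, and every other $P_\ell$ is a permutation matrix times a positive diagonal matrix.

### 2.2 The theorem

**Theorem 1 (Recovery guarantee for deep generators).** *Fix $\omega>0$ and suppose that Assumption 1 holds. There is an algorithm that uses $n^{C_\omega}$ samples of $x_L$ and $n^{C_\omega}$ arithmetic operations, and returns $(\hat A_\ell,\hat b_\ell)_{\ell\le L}$ with the following guarantee. With probability at least $1-1/n$ over the weights, the samples and its own randomness, there is a symmetry such that*

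$$
\|\hat A_\ell-P_\ell A_\ell P_{\ell-1}^{-1}\|+\|\hat b_\ell-P_\ell\tilde b_\ell\|\le n^{-\omega}\qquad(1\le\ell\le L).
$$

*The diagonal factors of the symmetry lie in $[1/2,2]$. The output distributions of the learned and true networks are within $n^{-\omega}$ in 2-Wasserstein distance.*

The proof is completed in Appendix F. The exponent $C_\omega$ depends on $L,B,\Gamma,\gamma$ and $\omega$. It is large, and we have not optimized it.

## 3 Algorithms

The algorithm works backward from the output. It builds a decoder for each layer and applies it to fresh samples to learn the next decoder.

**Def. 2 (Estimates).** An *$\eta$-estimate* of $X(g)$ is a polynomial-time computable function $\hat X$ of $x_L(g)$ with $\|\hat X\|\le n$ and $\|\hat X-X\|_{L^2}\le\eta$.

A *calibrated* $\eta$-estimate of a layer $x$ consists of an $\eta$-estimate of $\Lambda x$ and a known vector $\beta$, after some reordering of the units. Here $\Lambda$ is diagonal, and $|\Lambda_{kk}-1|$ and $|\beta_k-b_k|$ are at most $n^{-0.3}$.

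We always enforce $\|\hat X\|\le n$ by projection. Each target is an $O(1)$-Lipschitz function of $g$ whose mean has norm $O(\sqrt n)$, so this adds an exponentially small error. Every expectation below is computed from fresh samples.

**Declipping.** The input is a calibrated estimate $(\hat x,\beta)$ of a layer. Call a function $\psi$ *$s$-flat at $\beta$* if

$$
\mathbb E[\psi(\beta+Z)Z^i]=0\qquad(0\le i<s).
$$

For $j\in\{1,2\}$, define

$$
\chi_{\beta,j}(r)=r^j+r(1-r)\,p(r)\,\mathbf 1\{0\le r\le1\}.
$$

The polynomial $p$ has degree less than $s$ and is chosen so that $\chi_{\beta,j}(r_+)-r^j$ is $s$-flat at $\beta$. Testing against the monomials $r^i$ gives a linear system whose matrix is a positive definite Gram matrix. Thus $p$ exists, and its coefficients are at most $C_s$ for $|\beta|\le B+1$.

1. Estimate the first and second moments of the pre-activations by $\mathbb E\chi_{\beta_k,1}(\hat x_k)$, $\mathbb E\chi_{\beta_k,2}(\hat x_k)$ and, for $i\ne k$, $\mathbb E[\chi_{\beta_i,1}(\hat x_i)\chi_{\beta_k,1}(\hat x_k)]$. Let $\hat\mu$ and $\hat\Sigma$ be the resulting mean and covariance.
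2. Let $\hat U\hat U^\top$, with $\hat U\in\mathbb R^{d\times m}$, be the best positive semidefinite rank-$m$ approximation of $\hat\Sigma$.
3. Put $h=\gamma/(2\Gamma)$. Given a sample, let $\hat y$ be the least-squares solution of the equations $(\hat Uy+\hat\mu)_k=\hat x_k$ over the units with $\hat x_k>h$. Return $\hat y$ and $\hat z=\hat U\hat y+\hat\mu$.

**Unmixing.** The input is an $\eta$-estimate $\hat y$ of a whitening $y$ of a hidden layer $x\in\mathbb R^d$. Put $Y=(y,1)$ and $\hat Y=(\hat y,1)$. We seek the unit vectors $\theta_k$ with $\langle\theta_k,Y\rangle=x_k/\|x_k\|_{L^2}$. The constants $\varepsilon$ and $c_0$ are fixed in Appendix E.

1. *Propose.* Use Theorem 2 below to list vectors $v$. Form candidates $\theta^0$ by normalizing $(v,r)$, where $r$ ranges over a grid of constant size.
2. *Refine.* For each candidate, minimize the convex function
$$
\theta\mapsto\mathbb E\big[\,|\langle\theta,\hat Y\rangle|\;\mathbf 1\{|\langle\theta^0,\hat Y\rangle|\le\sqrt\varepsilon\}\big]
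$$
subject to $\langle\theta,\theta^0\rangle=1$ and $\|\theta\|\le2$. Rescale the solution to have unit length and a nonnegative last coordinate.
3. *Test.* Keep $\theta$ if the second-smallest eigenvalue of $\mathbb E[\hat Y\hat Y^\top\mathbf 1\{|\langle\theta,\hat Y\rangle|\le\sqrt\eta\}]$ is at least $c_0/2$. Take a maximal $n^{-1/2}$-separated subset $\{\hat\theta_k\}$ of the survivors.
4. *Calibrate.* Let $\beta_k$ be $H^{-1}$ of the last coordinate of $\hat\theta_k$. Return $\beta$ and $\hat x_k=\sqrt{\Psi_2(\beta_k)}\,\langle\hat\theta_k,\hat Y\rangle$.

**The full algorithm.** Calibrate the output layer by $\beta_k=H^{-1}(\mathbb Ex_k/\|x_k\|_{L^2})$. For $\ell=L,\dots,1$, declip layer $\ell$ and, if $\ell>1$, unmix layer $\ell-1$. The last $\hat y$ serves as $\hat x_0$. Finally, obtain $(\hat A_\ell,\hat b_\ell)$ by affine regression of $\hat z_\ell$ on $\hat x_{\ell-1}$.

All convex programs, eigendecompositions and one-dimensional integrals are needed only to inverse-polynomial accuracy.

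## 4 Theoretical analysis for declipping and unmixing

The proposal step uses no property of the network beyond Lipschitz continuity. Let $\kappa_q$ be the $q$-th cumulant tensor of $y\in\mathbb R^d$. View $\kappa_{q+1}$ as a linear map from $(\mathbb R^d)^{\otimes q}=\mathbb R^{d\times d^{q-1}}$ to $\mathbb R^d$, and define

$$
\mathcal K=\Big\{\sum_{q=2}^D\kappa_{q+1}M_q\;:\;M_q\in\mathbb R^{d\times d^{q-1}},\ \|M_q\|_{\rm tr}\le R\Big\}. \tag{3}
$$

**Theorem 2 (Listing the directions with atoms).** *Fix $K,p,\varepsilon>0$. There are constants $D,R,\sigma_0,C'$, depending only on these three numbers, for which the following holds when $d$ is large.*

*Let $y\in\mathbb R^d$ be a $K$-Lipschitz function of a standard Gaussian vector, with mean zero and identity covariance. Form $\hat{\mathcal K}$ as in (3) from cumulant estimates with Frobenius error at most $1/d$. Project $d^{C'}$ independent $N(0,\sigma_0^2I/\log d)$ vectors onto $\hat{\mathcal K}$. For each unit vector $v$ such that $\langle v,y\rangle$ has an atom of mass at least $p$, some projection is within $\varepsilon$ of $v$, except with probability $e^{-d}$.*

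The proof is in Appendix C. The next two statements control the error of the subroutines. In both, $\eta=n^{-t}$ for a sufficiently large integer constant $t$, and the exponent $C$ does not depend on $t$. The time and sample costs are $n^{C_t}$, and the failure probability is at most $C_tn^{-2}$.

**Prop. 1 (Declipping).** *From a calibrated $\eta$-estimate of $x_\ell$, declipping with $s=8(6t+4)$ gives $n^C\eta$-estimates of $\Lambda z_\ell$ and of a whitening of $x_{\ell-1}$.*

**Prop. 2 (Unmixing).** *From an $\eta$-estimate of a whitening of $x_\ell$, where $\ell\ge1$, unmixing gives a calibrated $n^C\eta^{1/8}$-estimate of $x_\ell$.*

The proofs are in Appendices D and E. The events that they require of the weights do not depend on the input estimates. Since $t$ is arbitrary, the subroutines can be composed any constant number of times.

## 5 Related work

Table 1 places the result among earlier work on learning generators.

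| Type of generator | Related work |
|---|---|
| One ReLU layer | Wu, Dimakis, and Sanghavi (2019) |
| Low-degree polynomial | Chen et al. (2023) |
| Deep, sparse random threshold network | Arora et al. (2014) |
| Deep, sparse activations, images at several resolutions | Allen-Zhu and Li (2023) |
| Deep, internal activations observed | Jalal et al. (2023) |
| Deep, dense random ReLU network, outputs only | This paper |

*Table 1: Settings with provable learning guarantees.*

### 5.1 Learning generative models

**Theory.** Arora et al. (2014) are closest in spirit, since they also learn a random deep generator layer by layer. Their analysis relies on sparse connections and sparse activity. Here each layer is fully connected and a constant fraction of its units is on. To our knowledge, Theorem 1 is the first polynomial-time guarantee for such generators at arbitrary constant depth.

**Problem setting.** Wu, Dimakis, and Sanghavi (2019) also connect a two-layer model to nonnegative matrix factorization. Jalal et al. (2023) obtain total variation guarantees under any input distribution, but need the input of each layer. Lei et al. (2019) invert a generator one layer at a time from its active units. Step 3 of declipping uses their idea with estimated weights.

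**Methodology.** Several ingredients of unmixing come from earlier work.

- The vector $\mathbb E[y\psi(\langle v,y\rangle)]-v\,\mathbb E\psi'(\langle v,y\rangle)$ is the basic statistic of non-Gaussian component analysis (Blanchard et al. 2006).
- Kothari and Steinhardt (2017) and Liu and Li (2022) apply the Poincaré inequality repeatedly to centered polynomials.
- Waiting for a Gaussian vector with an unusually large correlation is a rounding device in tensor decomposition (Ma, Shi, and Steurer 2016).
- Our refinement follows the $\ell_1$ programs of Spielman, Wang, and Wright (2012) and Qu, Sun, and Wright (2014).

The new point in Theorem 2 is that an atom lets us express the direction itself through higher cumulants.

### 5.2 Related work on clipped observations

Declipping restores clipped entries from the low rank of the underlying matrix, a principle studied by Teshima et al. (2019). Mazumdar and Rawat (2018) and Liu et al. (2024) study related ReLU models. Our estimate of the column space uses the decay of high-degree Hermite terms on nearly orthogonal inputs, which is familiar from the theory of random networks (Daniely, Frostig, and Singer 2016).

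## 6 Conclusion

Random expanding ReLU generators of constant depth can be reconstructed from their outputs in polynomial time. The result has two main limits. The exponent grows with the depth and with the ratio of the widths. Also, the mean pre-activations must be bounded. Without the centering in (1), some units are almost always on or almost always off, and our unmixing analysis does not cover them.

# Appendices

## A Preliminary

### A.1 Standard inequalities

**(F1) Gaussian concentration and Poincaré.** If $F$ is $K$-Lipschitz, then $\mathbb P(|F(g)-\mathbb EF|>r)\le2e^{-r^2/(2K^2)}$. For locally Lipschitz $F\in L^2$, we have $\mathrm{Var}\,F(g)\le\mathbb E\|\nabla F(g)\|^2$.

**(F2) Gaussian matrices** (Davidson and Szarek 2001). For $N\ge m$, the singular values of an $N\times m$ standard Gaussian matrix lie within $\sqrt m+r$ of $\sqrt N$, except with probability $2e^{-r^2/2}$.

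**(F3) Gaussian series** (Tropp 2012). Let $M_i$ be $d_1\times d_2$ matrices with $\|\sum M_iM_i^\top\|\le V$ and $\|\sum M_i^\top M_i\|\le V$. For independent standard normal $\xi_i$,
$$
\mathbb P\Big(\Big\|\sum\xi_iM_i\Big\|\ge r\Big)\le(d_1+d_2)e^{-r^2/(2V)}.
$$

**(F4) Reverse hypercontractivity** (Borell 1982). Let $g,g'$ be standard Gaussian vectors with correlation $\rho\in[0,1)$. If $E_0$ and $E_1$ have Gaussian measure at least $\delta$, then $\mathbb P(g\in E_0,g'\in E_1)\ge\delta^{2/(1-\rho)}$.

**(F5) Factor perturbation** (Tu et al. 2016). If $U,\hat U\in\mathbb R^{d\times m}$ and $U$ has rank $m$, then some orthogonal $Q$ satisfies $\|\hat U-UQ\|_{\rm F}\le2\|\hat U\hat U^\top-UU^\top\|_{\rm F}/\sigma_{\min}(U)$.

We also use a consequence of Markov's inequality. If an event is overwhelming jointly in the weights and the inputs, then, with overwhelming probability over the weights, it is overwhelming in the inputs.

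### A.2 Main lemma

**Lemma 1 (One random unit).** *Let $u$ be a $(C/\sqrt n)$-Lipschitz function of $g$ with $\mathbb Eu=0$ and $\mathbb E\|u\|^2=1$. Let $w$ be an independent standard Gaussian vector, let $|b|\le B$, and put $z=b+\langle w,u\rangle$. Let $F(g)$ not depend on $w$.*

*(a) For an independent copy $u'$, the bounds $|\|u\|-1|\le n^{-1/4}$ and $|\langle u,u'\rangle|\le n^{-1/4}$ hold with overwhelming probability.*

*(b) If $\varphi$ has constant Lipschitz norm and $|F|\le1$, then with overwhelming probability over $w$,*
$$
|\mathbb E[\varphi(z)F]-\mathbb E\varphi(b+Z)\,\mathbb EF|\le n^{-1/3},\qquad \big|\|z_+\|_{L^2}-\sqrt{\Psi_2(b)}\big|\le n^{-1/3}.
$$

*(c) Let $s$ be even, and let $\psi$ be $s$-flat at $\beta$ with $|\psi(r)|\le C_s(1+r^2)$. If $|\beta-b|\le n^{-1/4}$ and $|\lambda-1|\le n^{-1/4}$, then*
$$
\mathbb E_w\big(\mathbb E[\psi(\lambda z)F]\big)^2\le C_s\,n^{-s/8}\,\|F\|_{L^2}^2 .
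$$

*Proof.* (a) By (F1), $\mathrm{Var}\|u\|\le C/n$. Hence $\mathbb E\|u\|=1-O(1/n)$, and concentration gives the first bound. Given $u'$, the function $\langle u,u'\rangle$ is centered and $(C\|u'\|/\sqrt n)$-Lipschitz, which gives the second. We also obtain $\mathbb E(\|u\|-1)^2\le C/n$ and bounded moments of $\|u\|$ of every fixed order.

(b) By (F1), $\|\langle w-w',u\rangle\|_{L^2}\le C\|w-w'\|/\sqrt n$. Thus $\mathbb E[\varphi(z)F]$ and $\|z_+\|_{L^2}$ are $O(n^{-1/2})$-Lipschitz in $w$.

For fixed $g$, the variable $z$ has the law of $b+\|u\|Z$. So the mean of the first quantity is $\mathbb E\varphi(b+Z)\,\mathbb EF+O(n^{-1/2})$. The second has mean square $\Psi_2(b)+O(n^{-1/2})$ and variance $O(1/n)$, so its mean is $\sqrt{\Psi_2(b)}+O(n^{-1/2})$. Now apply (F1) in $w$.

(c) For independent $g,g'$, put $V(g,g')=\mathbb E_w[\psi(\lambda z(g))\psi(\lambda z(g'))]$. The left-hand side equals
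$$
\mathbb E[F(g)F(g')V(g,g')]\le\|F\|_{L^2}^2\|V\|_{L^2}.
$$
Let $G(\mu,v_1,v_2,\rho)=\mathbb E[\psi(Z_1)\psi(Z_2)]$, where $(Z_1,Z_2)$ is Gaussian with common mean $\mu$, variances $v_1,v_2$ and covariance $\rho$. Then
$$
V=G\big(\lambda b,\ \lambda^2\|u\|^2,\ \lambda^2\|u'\|^2,\ \lambda^2\langle u,u'\rangle\big).
$$
The function $G$ is smooth near $(\beta,1,1,0)$, with derivatives of order $s/2$ bounded by $C_s$. At this point, a parameter derivative of order $j$ of the Gaussian density is the product density times a polynomial of degree at most $2j$. By flatness, all derivatives of $G$ of order less than $s/2$ vanish there.

On the event in (a), Taylor's theorem gives $|V|\le C_s(n^{-1/4})^{s/2}$. Off that event, $V$ is bounded by a polynomial in $\|u\|$ and $\|u'\|$, so its contribution to $\|V\|_{L^2}$ is smaller than every inverse polynomial. ∎

## B Properties of the random network

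### B.1 Regularity of the layers

**Lemma 2.** *With probability $1-O(n^{-2})$ over the weights, every layer has the following properties.*

1. *The vectors $z$ and $x$ are $C$-Lipschitz in $g$. Moreover, $\|W\|\le C\sqrt n$ and $cI\preceq\mathrm{Cov}(x)\preceq CI$.*
2. *The numbers $\mathbb Ex_k$ and $\|x_k\|_{L^2}$ are within $n^{-1/3}$ of $\Psi_1(b_k)$ and $\sqrt{\Psi_2(b_k)}$, and $\mathbb P(O_k)\ge c$. For any constant $\delta>0$ fixed in advance, $\mathbb P(|z_k|\le\delta)\le2\delta$.*
3. *Every $f=a_0+\sum_{i\ne k}a_i(x_i-\mathbb Ex_i)$ satisfies $\mathbb E[f^2\mathbf 1_{O_k}]\ge c\,(a_0^2+\sum_{i\neq k}a_i^2)$.*
4. *With overwhelming probability over $g$, the rows of $W$ with $z_k>2h$ form a matrix of rank $m$ whose least singular value is at least $c\sqrt n$.*

*Proof.* We use induction on the layer, with the earlier weights fixed. The previous layer is $C$-Lipschitz and has covariance between $cI$ and $CI$, which also holds for $x_0=g$. Hence $\nu^2$ is of order $n$, and Lemma 1 applies to $u$.

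By (F2), $\|W\|\le C\sqrt n$. This gives the Lipschitz bounds and, by (F1), the upper bound on the covariance. Property 2 follows from Lemma 1(b), applied to the ReLU and to Lipschitz approximations of the two indicators.

*Property 3.* For each $i$, approximate $r_+$ by a polynomial $p_i$ of degree less than $72$ in weighted least squares. The weight is $(1-r^2)_+$ times the $N(b_i,1)$ density. The residual is nonzero, because $r_+$ is not a polynomial on $[-1,1]$. Therefore a multiple $\psi_i$ of $(1-r^2)_+(r_+-p_i(r))$ is $72$-flat at $b_i$ and satisfies
$$
\mathbb E[\psi_i(b_i+Z)(b_i+Z)_+]=1.
$$
By compactness of $[-B,B]$, the functions $\psi_i$ are uniformly bounded and Lipschitz.

For $i\ne k$, put $\zeta_i=\mathbf 1_{O_k}\psi_i(z_i)$. Apply Lemma 1(c) to row $i$ of $W$, with all other rows fixed. Markov's inequality and a union bound over $O(n^3)$ choices give, for all $j\ne i$,
$$
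|\mathbb E\zeta_i|,\quad|\mathbb E[\zeta_i(x_j-\mathbb Ex_j)]|,\quad|\mathbb E[\zeta_i\psi_j(z_j)]|\ \le\ Cn^{-2}.
$$
The failure probability is $O(n^3\cdot n^4\cdot n^{-9})=O(n^{-2})$. Lemma 1(b) also gives $\mathbb E[\zeta_i(x_i-\mathbb Ex_i)]=\mathbb P(O_k)+o(1)$.

Write $a=(a_i)_{i\ne k}$ for the nonconstant coefficients, and let $\zeta=\sum_{i\neq k} a_i\zeta_i$. Then
$$
\|\zeta\|_{L^2}\le C\|a\|,\qquad \mathbb E[f\zeta]\ge c\|a\|^2-o(1)|a_0|\|a\|.
$$
Since $\zeta$ vanishes outside $O_k$, we get $\|f\mathbf 1_{O_k}\|_{L^2}\ge c\|a\|-o(1)|a_0|$. The triangle inequality gives $\|f\mathbf 1_{O_k}\|_{L^2}\ge c|a_0|-C\|a\|$. These two bounds prove Property 3.

On $O_k$, the function $\langle a,x-\mathbb Ex\rangle$ has the form in Property 3 for any $a\in\mathbb R^d$. Choosing $k$ with the smallest $|a_k|$ proves the lower bound on the covariance.

*Property 4.* Fix $g$ with $\|u\|=1+o(1)$. In an orthonormal basis starting with $u/\|u\|$, write $W=[\xi,W']$. The set $\mathcal S=\{k:z_k>2h\}$ depends only on $\xi$. By (2), the choice of $h$ and Hoeffding's inequality, $|\mathcal S|\ge(1+\gamma/4)m$ with overwhelming probability. Likewise, at most $m/2$ coordinates of $\xi$ have magnitude below $1/(4\Gamma)$. Hence $\|\xi_{\mathcal S}\|\ge c\sqrt n$.

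Let $\xi'\in\mathbb R^{\mathcal S}$ be an independent standard Gaussian vector. By rotation invariance of $W'_{\mathcal S}$, the singular values of $W_{\mathcal S}$ have the same conditional law as those of
$$
[\xi',W'_{\mathcal S}]\;\mathrm{diag}\big(\|\xi_{\mathcal S}\|/\|\xi'\|,1,\dots,1\big).
$$
Now (F2) proves Property 4. ∎

### B.2 Where an affine function of a layer can vanish

**Lemma 3.** *With probability $1-O(n^{-2})$ over the weights, the following holds in every layer, for any inverse polynomial $\tau$. Let $f=a_0+\langle a,x\rangle$ with $\|a\|=1$. Suppose that $|f|\le\tau$ on an event $E$ with $\mathbb P(E)\ge1/n$. Then some unit $k$ satisfies*
$$
\mathbb P(E\setminus O_k)\le n^{2L+8}\tau .
$$

*Proof.* Choose a constant $\alpha\in(0,1)$ with $\alpha\log(e\Gamma/\alpha)\le1/64$. We first establish three overwhelming events that do not involve $f$ or $E$. In each argument, the earlier weights are fixed and satisfy Lemma 2.

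**(Few units flip.)** Let $g,g'$ have correlation $\rho$. With overwhelming probability, $\|u(g)\|\ge1/2$ and $\|u(g)-u(g')\|\le C\sqrt{1-\rho}$. Given such inputs, the units change state between $g$ and $g'$ independently. For any $r>0$, each does so with probability at most $2r+C(1-\rho)/r^2$. Fix a constant $\rho$ close enough to $1$. Then, with overwhelming probability, at most $\alpha n$ units flip in the whole network.

**(Sparse combinations have large gradients.)** Let $J,J'$ be the Jacobians of the previous layer at $g,g'$, and put $\mathcal N=\ker(J-J')$. Each flip changes the Jacobian by a matrix of rank at most one, so $\dim\mathcal N\ge n/2$. Property 4 for the earlier layers gives $\sigma_{\min}(J)\ge c$.

The subspace $J\mathcal N$ is independent of the current $W$. Apply (F2) to the restriction of $W$ to this subspace, with a union bound over sets of $\lfloor\alpha n\rfloor$ rows. With overwhelming probability, $A=W/\nu$ satisfies
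$$
\sup_{v\in\mathcal N,\ \|v\|=1}\langle a',AJv\rangle\ge c\|a'\|\qquad\text{for every $\alpha n$-sparse }a'. \tag{4}
$$

**(Few units stay on.)** Choose a constant $q$ with $\Gamma\Phi(B)^q\le\alpha/2$, and take $q$ independent inputs. Their vectors $u$ are nearly orthonormal by Lemma 1(a). Each unit is therefore on at all $q$ inputs with probability at most $\Phi(B)^q+o(1)$, independently of the others. With overwhelming probability, at most $\alpha n$ units are on at all of them.

Fix weights for which these three events are overwhelming in the inputs.

**(Small values force a small gradient.)** Along a coordinate line, $f$ is piecewise linear with at most $\prod_{\ell\geq1}(n_\ell+1)\le n^{2L}$ pieces. On a piece whose slope has magnitude at least $n^{-3.5}$, the set $\{|f|\le\tau\}$ has length at most $2n^{3.5}\tau$. Summing over pieces and coordinates gives
$$
\mathbb P\big(|f|\le\tau,\ \|\nabla_gf\|>n^{-3}\big)\le\delta:=n^{2L+5}\tau .
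$$
We may assume $\delta\le n^{-3}$, since otherwise the lemma is trivial. Put
$$
E'=E\cap\{\|\nabla_gf\|\le n^{-3}\},\qquad \mathcal I=\{k:|a_k|\ge n^{-2}\}.
$$

**(Units in $\mathcal I$ have an almost constant state on $E'$.)** Let $S,S'$ be the diagonal on/off matrices of the layer at $g,g'$. Almost surely, for $v\in\mathcal N$,
$$
\langle\nabla f(g)-\nabla f(g'),v\rangle=\langle(S-S')a,\ AJv\rangle .
$$
Suppose that the first two overwhelming events hold and a unit in $\mathcal I$ flips. By (4), the gradients differ by at least $cn^{-2}$, so $g$ and $g'$ cannot both lie in $E'$. The probability $\delta^{2/(1-\rho)}$ in (F4) is an inverse polynomial. Hence
$$
\min\{\mathbb P(E'\cap O_k),\ \mathbb P(E'\setminus O_k)\}\le\delta\qquad(k\in\mathcal I).
$$

**(Finishing the proof.)** If $\mathbb P(E'\setminus O_k)\le\delta$ for some $k\in\mathcal I$, then $\mathbb P(E\setminus O_k)\le2\delta$, as required.

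Otherwise, all units in $\mathcal I$ are on throughout a set $E''\subseteq E'$ of measure at least $1/n-(d+1)\delta\ge1/(2n)$. The probability that $q$ independent inputs all lie in $E''$ is an inverse polynomial, so the third event forces $|\mathcal I|\le\alpha n$.

On $E''$, we have $\|Sa-a_{\mathcal I}\|\le\sqrt d\,n^{-2}$ and $\|a_{\mathcal I}\|\ge1/2$. Choose a pair $(g,g')$ with $g\in E''$ for which (4) holds. Applying (4) to $a_{\mathcal I}$ gives $\|\nabla f(g)\|\ge c/2-o(1)$. This contradicts $g\in E'$. ∎

## C Proof of Theorem 2

In this appendix, constants depend only on $K,p,\varepsilon$, and we assume $\varepsilon\le1/2$. We prove the theorem with error $3\varepsilon$, which suffices after rescaling.

### C.1 Bounds on the cumulants

Let $\mathcal L(\xi)=\log\mathbb Ee^{\langle\xi,y\rangle}$, which is finite by (F1). Define the symmetric Appell tensors $\mathcal A_q(y)$ by
$$
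e^{\langle\xi,y\rangle-\mathcal L(\xi)}=\sum_{q\ge0}\frac{\langle\mathcal A_q(y),\xi^{\otimes q}\rangle}{q!}. \tag{5}
$$
For a symmetric tensor $T$ of order $q$, put $\mathcal P_T=\langle T,\mathcal A_q(y)\rangle$.

**Lemma 4.** *For $q\ge1$ and every tensor $T$ of order $q$,*
$$
\|\kappa_{q+1}T\|\le C_q\|T\|_{\rm F},\qquad\|\kappa_{q+2}(\cdot,\cdot,T)\|_{\rm F}\le C_q\|T\|_{\rm F}.
$$

*Proof.* We may symmetrize $T$. Equation (5) gives $\mathbb E\mathcal P_T=0$ and $\partial_i\mathcal P_T=q\,\mathcal P_{T_i}$, where $T_i$ is the $i$-th slice of $T$. By (F1) and the chain rule,
$$
\mathbb E\mathcal P_T^2\le K^2q^2\sum_i\mathbb E\mathcal P_{T_i}^2 .
$$
Induction gives $\|\mathcal P_T\|_{L^2}\le K^qq!\,\|T\|_{\rm F}$.

Multiply (5) by $y$ and take expectations. The left-hand side becomes $\nabla\mathcal L(\xi)$, so
$$
\mathbb E[y\,\mathcal P_T]=\kappa_{q+1}T. \tag{6}
$$
The coordinates of $y$ are orthonormal in $L^2$. Bessel's inequality now proves the first bound.

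Multiplying by $yy^\top$ instead gives $\nabla^2\mathcal L+\nabla\mathcal L\,\nabla\mathcal L^\top$. Comparing terms of degree $q$,
$$
\mathbb E[yy^\top\mathcal P_T]=\kappa_{q+2}(\cdot,\cdot,T)+\sum_{j=1}^{q-1}\binom qj(\kappa_{j+1}\otimes\kappa_{q-j+1})T .
$$
For symmetric $M$, (F1) gives $\mathrm{Var}(y^\top My)\le4K^2\|M\|_{\rm F}^2$. Since $\mathcal P_T$ is centered, the left-hand side has Frobenius norm at most $2K\|\mathcal P_T\|_{L^2}$. Each tensor product in the sum has bounded operator norm by the first bound. This proves the second. ∎

### C.2 A direction with an atom is close to $\mathcal K$

**Lemma 5.** *For suitable constants $D$ and $R$, every $v$ as in Theorem 2 is within $\varepsilon$ of $\mathcal K$.*

*Proof.* Let $f=\langle v,y\rangle$ have its atom at $r_0$. Put $\delta=\varepsilon p/6$ and
$$
\psi_0(r)=\int_0^{r-r_0}\Big(\frac{\sin(\xi/\delta)}{\xi/\delta}\Big)^2d\xi .
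$$
Then $|\psi_0|\le\pi\delta/2$. Also $\psi_0'\ge0$ and $\psi_0'(r_0)=1$, so $\mathbb E\psi_0'(f)\ge p$. The integrand is the characteristic function of a law on $[-2/\delta,2/\delta]$. Hence $|\psi_0^{(j)}|\le(2/\delta)^{j-1}$ for $j\ge1$.

Let $\psi$ be the Taylor polynomial of $\psi_0$ at zero of degree $D$. By (F1), $(\mathbb E|f|^j)^{1/j}\le C\sqrt j$. The Taylor remainders of $\psi_0$ and $\psi_0'$ at $f$ thus have $L^2$ norm at most $(C\sqrt D/\delta)^{D+1}/D!$. This is at most $\delta$ for a large constant $D$. Consequently,
$$
\|\psi(f)\|_{L^2}\le3\delta,\qquad\mathbb E\psi'(f)\ge p/2,\qquad|\mathbb E\psi^{(q)}(f)|\le C\quad(q\le D).
$$
Every polynomial $\psi$ satisfies
$$
\psi(f)=\sum_q\frac{\mathbb E\psi^{(q)}(f)}{q!}\,\mathcal P_{v^{\otimes q}}.
$$
Indeed, (5) is this identity for $e^{\lambda f}$, and one can compare powers of $\lambda$. By (6) and $\kappa_2=I$,
$$
\mathbb E[y\,\psi(f)]=\mathbb E\psi'(f)\,v+\sum_{q=2}^D\frac{\mathbb E\psi^{(q)}(f)}{q!}\,\kappa_{q+1}v^{\otimes q}.
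$$
The left-hand side has norm at most $3\delta$. Divide by $\mathbb E\psi'(f)$, and note that $v^{\otimes q}$ has trace norm one. For a large constant $R$, the distance from $v$ to $\mathcal K$ is at most $6\delta/p=\varepsilon$. ∎

### C.3 Finishing the proof

For large $d$, Lemma 5 gives $\bar v\in\hat{\mathcal K}$ with $\|\bar v-v\|\le2\varepsilon$. In particular, $\|\bar v\|\le2$.

The support function of $\mathcal K$ at $\xi$ is $R\sum_q\|\sum_i\xi_iM_{q,i}\|$, where $M_{q,i}\in\mathbb R^{d\times d^{q-1}}$ is the $i$-th slice of $\kappa_{q+1}$. The first bound of Lemma 4 controls $\|\sum_iM_{q,i}M_{q,i}^\top\|$. The second, with $q-1$ in place of $q$, controls $\|\sum_iM_{q,i}^\top M_{q,i}\|$.

Estimating the cumulants changes the support function by at most $RD\|\xi\|/d$. By (F3), a standard Gaussian $\xi$ therefore satisfies
$$
\sup_{v'\in\hat{\mathcal K}}|\langle\xi,v'\rangle|\le C_1\sqrt{\log d}
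$$
with probability at least $1/2$.

Put $\sigma=\varepsilon^2/(2C_1\sqrt{\log d})$, and let $\hat v$ be the projection of $\bar v+\sigma\xi$ onto $\hat{\mathcal K}$. On the event above, the optimality condition for a projection gives
$$
\|\hat v-\bar v\|^2\le\sigma\langle\xi,\hat v-\bar v\rangle\le\varepsilon^2 .
$$
Thus the points whose projections are within $\varepsilon$ of $\bar v$ have probability at least $1/2$ under $N(\bar v,\sigma^2I)$. By Cauchy–Schwarz applied to the likelihood ratio, their probability under $N(0,\sigma^2I)$ is at least
$$
\tfrac14\exp(-\|\bar v\|^2/\sigma^2)\ge d^{-C}.
$$
Among $d^{C+1}$ trials, one succeeds except with probability $e^{-d}$. ∎

## D Proof of Prop. 1

Assume Lemma 2, and relabel the units so that the reordering is trivial. The algorithm first rounds $\beta$ to the grid $\eta\mathbb Z$. For the analysis, round $\Lambda$ to the same grid. This changes $\Lambda x$ and $\Lambda z$ by $O(\eta\sqrt n)$ in $L^2$. Write $\bar z=\Lambda z$ and $\bar x=\Lambda x=\bar z_+$.

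**(The moments.)** Put $\psi_{k,j}(r)=\chi_{\beta_k,j}(r_+)-r^j$. On exact inputs, the errors in the first and second moments of $\bar z_k$ are $\mathbb E\psi_{k,1}(\bar z_k)$ and $\mathbb E\psi_{k,2}(\bar z_k)$. For $i\ne k$, the error in the mixed moment is
$$
\mathbb E\big[\psi_{k,1}(\bar z_k)\,\chi_{\beta_i,1}(\bar x_i)\big]+\mathbb E\big[\psi_{i,1}(\bar z_i)\,\bar z_k\big].
$$
For fixed grid values, each term has the form in Lemma 1(c), since distinct units use independent rows of $W$. Its magnitude exceeds $\eta\|F\|_{L^2}$ with probability at most $C_sn^{-s/8}\eta^{-2}$.

There are $O(n^2\eta^{-4})$ choices of indices and grid values. With $s=8(6t+4)$, all errors are at most $C_s\eta$, except with probability $C_sn^{-2}$.

Each $\chi_{\beta,j}$ is $r^j$ plus a $C_s$-Lipschitz function. Replacing $\bar x$ by $\hat x$ therefore changes the moments by at most $n^C\eta$. Since $\hat x$ is bounded, polynomially many samples estimate them within $\eta$ with overwhelming probability.

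**(The factor.)** We have $\mathrm{Cov}(\bar z)=UU^\top$ with $U=\Lambda W\,\mathrm{Cov}(u)^{1/2}$. By Lemma 2, the singular values of $U$ lie in $[c,C]$. By (F5), there is an orthogonal $Q$ with
$$
\|\hat U-UQ\|+\|\hat\mu-\Lambda b\|\le n^C\eta .
$$
The vector $y=Q^\top\mathrm{Cov}(u)^{-1/2}u$ is a whitening of the previous layer, and $\bar z=UQy+\Lambda b$.

**(The decoder.)** Except with probability $Cn\eta^2$ over $g$, we have $\|\hat x-\bar x\|<h/2$ and $\|y\|\le n$, and Property 4 holds. In that case, every unit with $\hat x_k>h$ is on, and every unit with $z_k>2h$ is selected.

The selected equations are then perturbations of equations that $y$ satisfies exactly, and their matrix has least singular value at least $c$. Therefore
$$
\|\hat y-y\|\le C\big(\|\hat x-\bar x\|+\|\hat\mu-\Lambda b\|+\|\hat U-UQ\|\,\|y\|\big).
$$
On the exceptional event, the error is at most $n+\|y\|$, and $\|y\|$ has a Gaussian tail. Hence $\|\hat y-y\|_{L^2}\le n^C\eta$. The bound for $\hat z$ follows. ∎

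## E Proof of Prop. 2

Assume Lemmas 2 and 3. The vector $y$ is $C$-Lipschitz in $g$, and $\mathbb EYY^\top=I$. By (F1), $\mathbb E\langle\Delta,Y\rangle^4\le C\|\Delta\|^4$. Consequently, for every event $E$,
$$
\|\mathbb E[YY^\top\mathbf 1_E]\|\le C\sqrt{\mathbb P(E)}. \tag{7}
$$
The matrix $M_k=\mathbb E[YY^\top\mathbf 1_{O_k}]$ annihilates $\theta_k$. By Property 3, it is bounded below on a hyperplane. Its second-smallest eigenvalue is therefore at least a constant, which we call $c_0$.

If $|\langle\Delta,\theta_k\rangle|\le\|\Delta\|/2$, then $\Delta^\top M_k\Delta\ge\frac34c_0\|\Delta\|^2$. The fourth-moment bound and Hölder's inequality give
$$
\mathbb E\big[|\langle\Delta,Y\rangle|\mathbf 1_{O_k}\big]\ge c_1\|\Delta\|. \tag{8}
$$

**(Refinement.)** Suppose that $\|\theta^0-\theta_k\|\le\varepsilon$, and put $E_0=\{|\langle\theta^0,\hat Y\rangle|\le\sqrt\varepsilon\}$. Markov's inequality and Property 2 give
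$$
\mathbb P(E_0\triangle O_k)\le\frac{(\varepsilon+\eta)^2}{\varepsilon}+\mathbb P(0<z_k\le C\sqrt\varepsilon)\le C\sqrt\varepsilon .
$$
Fix $\varepsilon\le1/2$ so that this is at most $c_1^2/4$.

The point $\theta^*=\theta_k/\langle\theta_k,\theta^0\rangle$ is feasible, and $\langle\theta^*,Y\rangle$ vanishes on $O_k$. Any other feasible point is $\theta^*+\Delta$ with $\Delta\perp\theta^0$, so (8) applies. The function $F(\theta)=\mathbb E[|\langle\theta,Y\rangle|\mathbf 1_{E_0}]$ satisfies
$$
F(\theta^*+\Delta)-F(\theta^*)\ge\mathbb E\big[|\langle\Delta,Y\rangle|(\mathbf 1_{O_k}-\mathbf 1_{E_0\triangle O_k})\big]\ge\tfrac12c_1\|\Delta\|.
$$
The empirical objective is uniformly within $3\eta$ of $F$. Of this, $2\eta$ comes from replacing $Y$ by $\hat Y$. The sampling error is at most $\eta$ by Hoeffding's inequality and a net. An $\eta$-approximate minimizer, once normalized, is thus within $C\eta$ of $\theta_k$.

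**(Proposal.)** Each $x_k$ is a positive multiple of $\langle v_k,y\rangle+r_k$, where $\|v_k\|=1$ and $0\le r_k\le C$. The marginal $\langle v_k,y\rangle$ has an atom of mass $\mathbb P(O_k)\ge c$.

The cumulants of $\hat y$ and $y$ of order at most $D+1$ differ by at most $n^C\eta$. For large $t$, they can therefore be estimated as Theorem 2 requires. Apply that theorem with accuracy $\varepsilon/8$, compute the projections to the same accuracy, and use a grid of spacing $\varepsilon/8$ on $[0,C]$. With overwhelming probability, every $\theta_k$ has a candidate within $\varepsilon$.

**(True units pass the test.)** For a unit vector $\theta$, put
$$
E=\{|\langle\theta,\hat Y\rangle|\le\sqrt\eta\},\qquad M=\mathbb E[YY^\top\mathbf 1_E].
$$
The matrix computed in the test is within $O(\eta)$ of $M$. If $\|\theta-\theta_k\|\le C\eta$, then $\mathbb P(O_k\setminus E)\le C\eta$ by Markov's inequality. By (7), $M\succeq M_k-C\sqrt\eta\,I$, so $\theta$ passes.

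**(Only true units pass the test.)** Suppose that $\theta$ passes. The second-smallest eigenvalue of $M$ is at least $c_0/3$, so (7) gives $\mathbb P(E)\ge c$.

Write $f=\langle\theta,Y\rangle=a_0+\langle a,x\rangle$. We have $|f|\le2\sqrt\eta$ on $E$, apart from a set of measure at most $\eta$. Since $\mathbb Ef^2=1$, Chebyshev's inequality forces $\mathrm{Var}f\ge c$, and hence $\|a\|\ge c$.

Lemma 3, applied to $f/\|a\|$, gives a unit $k$ with $\mathbb P(E\setminus O_k)\le n^C\sqrt\eta$. By (7) and the definition of $E$,
$$
\theta_k^\top M\theta_k\le n^C\eta^{1/4},\qquad\theta^\top M\theta\le4\eta .
$$
Up to sign, both vectors are thus within $n^C\eta^{1/8}$ of the bottom eigenvector of $M$. The last coordinate of $\theta_k$ is $\mathbb Ex_k/\|x_k\|_{L^2}\ge c$, and that of $\theta$ is nonnegative. So the signs agree, and $\|\theta-\theta_k\|\le n^C\eta^{1/8}$.

**(Calibration.)** By Property 1, the vectors $\theta_k$ are separated by a constant. For large $t$, we have $n^C\eta^{1/8}\le1/n$, so exactly one survivor is kept for each unit. Its last coordinate is $H(b_k)+O(n^{-1/3})$ by Property 2. Since $H'>0$,
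$$
\beta_k=b_k+O(n^{-1/3}),\qquad\Lambda_{kk}:=\frac{\sqrt{\Psi_2(\beta_k)}}{\|x_k\|_{L^2}}=1+O(n^{-1/3}).
$$
Finally, $\|\hat x_k-\Lambda_{kk}x_k\|_{L^2}\le C(\|\hat\theta_k-\theta_k\|+\eta)$. Summing over $k$ completes the proof. ∎

## F Proof of Theorem 1

By Property 2, the initial calibration gives a calibrated $n^{-t}$-estimate of $x_L$ with $\Lambda=I$, for any constant $t$. We then apply Prop. 1 a total of $L$ times and Prop. 2 a total of $L-1$ times.

Each application turns an accuracy exponent $t$ into one that is at least $t/8-C$. Given any constant $t'$, a sufficiently large initial $t$ therefore gives $n^{-t'}$-estimates of all the vectors $P_\ell z_\ell$ and $P_\ell x_\ell$.

For a hidden layer, $P_\ell$ is the reordering and rescaling produced by Prop. 2, so its diagonal factors lie in $[1/2,2]$. The matrix $P_0$ is orthogonal, because a whitening of $g$ is a rotation of $g$. The total failure probability is at most $C_tn^{-2}\le1/n$.

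The exact vectors satisfy
$$
P_\ell z_\ell=(P_\ell A_\ell P_{\ell-1}^{-1})\,P_{\ell-1}x_{\ell-1}+P_\ell\tilde b_\ell,\qquad\mathrm{Cov}(P_{\ell-1}x_{\ell-1})\succeq cI .
$$
The regression estimates their means and covariances within $n^{C-t'}$. It therefore recovers the coefficients of this identity within $n^{C-t'}$, after increasing $C$.

Now feed $P_0g$ to the learned network. For $\ell\ge1$, the ReLU commutes with $P_\ell$. The ReLU is also 1-Lipschitz, all weight matrices have norm $O(1)$, and $\|x_\ell\|_{L^2}=O(\sqrt n)$. By induction over the layers, the learned output differs from $x_L$ by at most $n^{C-t'}$ in $L^2$. This coupling bounds the Wasserstein distance. Taking $t'\ge\omega+C$ proves the theorem. ∎
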